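\documentclass[11pt]{article}
\usepackage{times}
\usepackage[ruled, vlined]{algorithm2e}
\usepackage{amssymb, amsmath}
\usepackage[text={6.5in,9.0in},centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent {\bf Proof.}\ }{\hspace*{\fill}$\Box$\par\vskip 4mm\par}
\newcommand{\E}{{\bf E}}

\begin{document}

\title{A Square-Root Law for Scheduling Windows of\\ Bounded-Size Transactions without Look-Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $M\times N$ execution window has $M$ threads, each issuing $N$ unit-time transactions in sequence, and every transaction conflicts with at most $C$ others.
Sharma, Estrade and Busch schedule such a window in $O(C+N\log(MN))$ steps without seeing future transactions.
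We ask how well this can be done when every transaction needs exclusive access to a bounded number of objects.
We give a centralized randomized contention manager, {\sf Audited-Flow}, which learns a transaction only after its predecessor commits. With probability at least $1-1/(MN)$ it finishes in
\[
O\Big(C+\sqrt{CN\log(MN)}+N\sqrt{\log(MN)\log\log(MN)}\Big)
\]
steps. Every manager without look-ahead needs $\Omega(\min\{MN,\,CN,\,C+N+\sqrt{CN\log(MN)}\})$ steps to reach this success probability, even with one object per transaction.
The optimal worst-case makespan is thus determined up to a constant factor whenever $C\ge N\log\log(MN)$.
For $M,N\ge\log(MN)$, the best competitive ratio attainable with this probability is $(\log(MN))^{1/2\pm o(1)}$.
\end{abstract}

\centerline{{\bf Keywords}: transactional memory, contention managers, execution window, online scheduling.}

\section{Introduction}

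When transactions conflict, a contention manager decides which of them proceed. It must decide without knowing what the threads will do next.
Sharma, Estrade and Busch \cite{SEB} introduced the execution window to study this problem for whole sequences of transactions. A window has $M$ threads with $N$ transactions each, and its conflict graph has maximum degree $C$.
They delay each thread by a random amount and give each transaction a frame of $\Theta(\log(MN))$ steps, which yields makespan $O(C+N\log(MN))$.

The logarithm pays for the most crowded frame, although a typical transaction meets far fewer conflicts. One would like to use shorter frames and let the unlucky transactions wait. The difficulty is that waiting moves a thread. Soon the positions of the threads depend on one another in complicated ways, and the independence of the delays is lost. The same threads may also collide many times, in bursts of any length.

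We show that, for transactions of bounded size, the logarithm can be replaced by essentially its square root, and that no manager can do essentially better.

\paragraph{Contributions:}
Throughout, transactions take unit time and need exclusive access to at most $k$ objects, where $k$ is a constant. The window is fixed before the manager makes its random choices. Write $L=\log(MN)$. ``With high probability'' means with probability at least $1-1/(MN)$, as in \cite{SEB}.

Algorithm {\sf Audited-Flow} has makespan $O(C+\sqrt{CNL}+N\sqrt{L\log L})$ with high probability (Theorem \ref{thm:upper}). It uses no look-ahead, and an adaptive version does not need to know $C$. The algorithm is centralized. Unlike the managers of \cite{SEB}, it sometimes pauses a transaction that could run.

Every manager without look-ahead needs $\Omega(\min\{MN,CN,C+N+\sqrt{CNL}\})$ steps to finish with high probability (Theorem \ref{thm:lower}). For $C\ge N\log L$ the optimal worst-case makespan is therefore
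\[
\Theta\big(\min\{MN,\ CN,\ C+\sqrt{CNL}\}\big).
\]
The best competitive ratio is $O(\sqrt{L\log L})$, and it is $\Omega(\sqrt{L/\log L})$ when $M,N\ge L$. A simpler version of the algorithm has expected average thread completion time $O(C+N)$.

The upper bound combines three ideas.
\begin{itemize}
\item Threads follow a virtual motion that slows down on crowded objects and preserves a weighted volume. This replaces independence. It shows that most threads make progress, but gives no control over which ones do not.
\item Threads that fall behind form separate classes of higher priority. All classes run at the same time and share the same steps.
\item To keep the classes out of each other's way, the manager occasionally suspends threads that form a suspicious crowd. If the crowd was improbable, suspending it uses up some of the limited amount by which the motion can deviate from independence. Improbable crowds therefore cannot keep recurring.
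\end{itemize}

\paragraph{Outline of Paper:}
Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} fixes the model. Section \ref{sec:alg} describes and analyzes the algorithm. Section \ref{sec:adaptive} removes the need to know $C$. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

The competitive analysis of contention managers began with one transaction per thread \cite{GHP,AEST,SW}. Windows were introduced in \cite{SEB} and studied further by Sharma and Busch \cite{SB}. Their bound $O(C+NL)$ is attained by a centralized manager that sees the conflicts among the current transactions. They also give a distributed manager that is slower by a logarithmic factor. Both work for arbitrary conflict graphs, whereas our upper bound needs transactions of bounded size. Busch, Chlebus, Kowalski and Poudel \cite{BCKP} use the same model of exclusive access to at most $k$ objects to study stability under adversarial arrivals.

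For $k=1$ a window is a job shop with unit operations, in which a job may return to a machine. The random delay method of Leighton, Maggs and Rao \cite{LMR}, as developed by Shmoys, Stein and Wein \cite{SSW}, gives makespan $O((C+N)L/\log L)$ there and needs no look-ahead. For $C=N$ we know of no better published bound without look-ahead. With all routes known, Bansal, Kimbrel and Sviridenko \cite{BKS} obtain the approximation ratio $O(\log m/\log\log m)$ on $m$ machines. Much stronger online bounds are known for packet routing \cite{RT,OR}, but they rely on a packet never using an edge twice.

Several of our tools are borrowed. Speeds that are ratios of a single balance function come from the product-form queueing networks of Kelly \cite{Kelly} and Whittle \cite{Whittle}; see also \cite{BP}. Those networks are analyzed in equilibrium. We cannot start in equilibrium, because that would place threads at transactions that have not been revealed. Our summation over records from which a run can be retraced is in the spirit of Moser's entropy compression \cite{Moser}. Exponential weights for lagging threads are a standard potential function device.

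\section{Execution Window Model}\label{sec:model}

Each of $M$ threads has a sequence of $N$ transactions. A transaction \emph{uses} between $1$ and $k$ objects. Two transactions of different threads \emph{conflict} if they use a common object. Every transaction conflicts with at most $C$ others, where $1\le C\le MN$. An object is \emph{shared} if at least two threads use it. A shared object has at most $2C$ users. Constants in asymptotic notation may depend on $k$, and we assume $MN\ge16$.

The \emph{current} transaction of a thread is its first uncommitted one. In each step the manager commits a set of pairwise non-conflicting current transactions. The \emph{makespan} is the number of steps until all transactions have committed.

\begin{definition}[No Look-Ahead]
A manager has no look-ahead if its decisions depend only on $M,N,C,k$, on its random choices, and on the objects used by transactions that have already become current.
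\end{definition}

The \emph{competitive ratio} on a window is the makespan divided by the optimal makespan {\sc OPT} of that window. Clearly $\mbox{\sc OPT}\ge N$. If some transaction has $C$ conflicts, then one of its objects has at least $C/k$ users, so $\mbox{\sc OPT}\ge C/k$. The \emph{trivial manager} commits a maximal non-conflicting set in every step. Its makespan is at most $\min\{M,C+1\}\cdot N$.

\section{Online Algorithm}\label{sec:alg}

\paragraph{Parameters.}
Depending on $k$, choose a small constant $\varepsilon>0$, then a large constant $c_1$, and then a large constant $c_2$. Put
\begin{gather*}
\ell=\lceil c_2\ln(MN)\rceil,\qquad
B=\min\Big\{\ell,\ \big\lceil c_1\sqrt{(C/N+\ln\ell)\,\ell}\,\big\rceil\Big\},\qquad R=e^B,\\
H=\lceil \ell/B\rceil,\qquad b=\lceil N/H\rceil,\qquad W=11b+\Big\lceil\frac{44C}{\varepsilon B}\Big\rceil,\qquad \theta=\frac{B}{40W},\\
\Lambda=2\ell^2,\qquad \Delta=\ell^2B,\qquad x_g=\Big\lceil\frac{24\ell}{gB}\Big\rceil\quad(1\le g<H).
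\end{gather*}
Since $B\ge c_1\sqrt{\ell\ln\ell}$, we have
\begin{equation}\label{eq:x}
2\le x_g\le \varepsilon B/2,\qquad k\sum_{g=1}^{H-1}(x_g-1)\le B.
\end{equation}
By the choice of $c_2$, each fixed polynomial in $\ell$ that occurs below is at most $R^{1/20}$. Likewise, each fixed polynomial in $M,N,W,\ell$ that occurs below is at most $e^\ell$.

\paragraph{Rounds and classes.}
Cut every thread into $H$ consecutive \emph{blocks} of at most $b$ transactions. The algorithm works in \emph{rounds}. A thread belongs to \emph{class} $t$ for a round if its current transaction at the start of the round lies in its $t$-th block. Its task in the round is to finish that block. The transactions of class $t$ are the transactions in these tasks. Classes with smaller index have higher priority.

\paragraph{Virtual motion.}
During a round, virtual time runs continuously from $0$ to $4W$, and each thread moves along its own copy of the real line. The $j$-th transaction of its task ($j=0,1,\ldots$) occupies a \emph{head} $[5j,5j+4)$ and a \emph{tail} $[5j+4,5j+5)$. Thread $i$ starts at $-r_i$. The delays $r_i$ are independent with density
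\[
f(r)=\frac{\min\{1,e^{-\theta(r-W)}\}}{W+1/\theta}\quad(r\ge0),\qquad f(r)=0\quad(r<0).
\]
Since $\theta W\ge1$, this density satisfies
\begin{equation}\label{eq:f}
f\le 1/W,\qquad f(r)\le e^{\theta D}f(r+D)\ \text{ for } r,D\ge0,\qquad {\bf Pr}(r_i>2W)\le R^{-1/40}.
\end{equation}
At integer times the manager may declare transactions \emph{slow}, and it may \emph{suspend} threads. Both decisions last until the end of the round. A thread that is not suspended is \emph{live}.

Let $S$ be a set of transactions from distinct threads, and let $n_S(o)$ be the number of users of object $o$ in $S$. Define
\[
\Phi(S)=\prod_{v\in S}\max\Big\{1,\ \max_{o\text{ used by }v}\frac{n_S(o)}{B}\Big\}.
\]
Call $o$ \emph{hot} in $S$ if $n_S(o)\ge B$. Among the transactions that use a hot object, join two if they use a common hot object. The connected components are the \emph{clusters of $S$}. Then $\Phi(S)$ is the product of $\Phi(Z)$ over the clusters $Z$ of $S$. A set $Z$ is \emph{a cluster} if it is its own only cluster.

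Each class moves separately. Let $S$ be the set of transactions whose heads are occupied by live threads of the class. Let $p$ be the number of its live threads that are in tails of slow transactions. The \emph{weight} of the class is $\Omega=\Phi(S)\Lambda^p$. A live thread $i$ moves with speed
\[
\Omega_{-i}/\Omega,
\]
where $\Omega_{-i}$ is the weight computed without thread $i$. Thus the speed is $1/\Lambda$ in a slow tail. In the head of a transaction that uses a hot object $o$, it is positive and at most $B/n_S(o)$. Everywhere else it is $1$.

\paragraph{Marks, audits and the pool.}
Algorithm \ref{alg:flow} specifies the remaining decisions. When class $s$ crowds an object, a \emph{mark} makes the users of that object in a lower-priority class slow. Slow transactions are committed in batches from a \emph{pool} common to all classes. A transaction is \emph{waiting} if its thread is live and has reached its head, and the transaction is neither slow nor committed. Waiting transactions are ordered by class, then by the time at which the head was reached, and then by thread.

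\begin{algorithm}[t]
{\small
\KwIn{The classes at the start of the round}
Draw the delays. All threads are live, nothing is slow and nothing is marked\;
\For{$n=0,1,\ldots,4W-1$}{
\textbf{Phase 1: Marks and Audits}\;
\ForEach{unmarked triple $(o,s,g)$ with $o$ an object and $1\le s<s+g\le H$, in a fixed order}{
\If{at least $x_g$ live threads of class $s$ are in heads of users of $o$}{
Mark $(o,s,g)$. Every user of $o$ in class $s+g$, revealed or not, is now slow\;
Let $X$ consist of $x_g$ of the occupied users in class $s$\;
With probability $R^{-g/2}$, \emph{audit}: suspend the threads of $X$ and of all clusters of class $s$ that meet $X$\;
}}
\textbf{Phase 2: Pool}\;
\If{$\ell^2$ divides $n$}{
$P\gets$ the slow transactions, of all classes, whose tails are occupied by live threads\;
\While{some $v\in P$ conflicts with at least $\Delta$ members of $P$}{
Take $\Delta$ such members, and let $X_t$ be those of class $t$\;
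Pick one $t$ with $X_t\ne\emptyset$, with probability proportional to $R^{t}$\;
\emph{Evict} $X_t$: suspend its threads and delete it from $P$\;
}}
\textbf{Phase 3: Frame $n$}\;
For $(k+1)B$ steps: scan the waiting transactions in order, and commit each one that conflicts with none already chosen in this step\;
For $B$ steps: commit a maximal non-conflicting set of uncommitted members of $P$\;
Advance the virtual motion from time $n$ to time $n+1$\;
}
\caption{One round of {\sf Audited-Flow}}\label{alg:flow}
}
\end{algorithm}

A round takes $4(k+2)BW$ steps. Rounds are repeated until every thread has finished.

The intuition for the two kinds of suspension is the following. A class uses few objects heavily, so marks on those objects cost little. A crowd on a lightly used object is improbable, and audits keep such crowds rare. An overfull pool is improbable too, but the manager cannot tell which class is responsible. The eviction probabilities are chosen so that it does not need to know.

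\subsection{Analysis of Online Algorithm}

We first show that the real execution keeps up with the virtual motion.

\begin{lemma}\label{lem:commit}
Every transaction is committed before its thread leaves its tail. Consequently the algorithm commits only current transactions and needs no look-ahead.
\end{lemma}

\begin{proof}
We claim that a transaction $v$ that is waiting at the start of frame $n$ is at most $2$ units into its head. We use induction on $n$. Let $n_0$ be the first integer time at which its thread had reached the head. At that time it was at most $1$ unit in, so we may assume $j=n-n_0\ge1$.

In each of the frames $n_0,\ldots,n-1$, transaction $v$ was passed over $(k+1)B$ times. Each time, a conflicting transaction earlier in the order committed. Let $t$ be the class of $v$. Since $v$ is not slow, $(o,s,t-s)$ is unmarked for every object $o$ of $v$ and every $s<t$. By (\ref{eq:x}), at most $B$ of these commits per frame come from classes $s<t$. So at least $kjB$ of them, in total, come from class $t$. Among these, a set $A$ of at least $jB$ transactions use the same object $o$ of $v$.

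The members of $A$ precede $v$ in the order, so they were waiting at the start of frame $n_0$. By induction they were then at most $2$ units into their heads. As long as all of $A\cup\{v\}$ are live and in their heads, $o$ is hot and their speeds are at most $1/j$. Hence none of them can be the first to move out of its head by time $n$. Nor can one of them be the first to be suspended. Evictions affect only tails, and an audit would suspend the entire cluster, including $v$. So $v$ advances by at most $1$ between times $n_0$ and $n$, which proves the claim.

It follows that every transaction is committed or slow before its thread reaches its tail. In the second case the tail takes $2\ell^2$ time units to cross. The transaction enters the pool within the first $\ell^2$ of them. Unless it is evicted, it has fewer than $\Delta$ conflicts there. It therefore commits within the $\Delta$ pool steps of the next $\ell^2$ frames.

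Thus a thread reaches a head only when the transaction is current. Speeds, marks and pools depend only on transactions that have been reached. Whether a newly revealed transaction is slow can be read off the marks.
\end{proof}

The next lemma says that clusters are rare, even when counted with their weights.

\begin{lemma}\label{lem:cluster}
Let $B\ge2$. Give each transaction $v$ a number $q_v\ge0$, so that the numbers of the users of each shared object sum to at most $\varepsilon B$. Then for every transaction $u$,
\[
\sum_{\text{clusters }Z\ni u}\Phi(Z)\prod_{v\in Z\setminus\{u\}}q_v\le \frac1R.
\]
\end{lemma}

\begin{proof}
Let $Z\ni u$ be a cluster of size $y$, so $y\ge B$. Assign every member to one of its objects that has the most users in $Z$. This splits $Z$ into groups of sizes $a_1,a_2,\ldots$, which belong to distinct hot objects with $n_1,n_2,\ldots$ users. Since $n^a\le e^n a!$ and $\sum_j n_j\le ky$,
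\begin{equation}\label{eq:phi}
\Phi(Z)=\prod_j(n_j/B)^{a_j}\le e^{ky}\prod_j a_j!\,B^{-a_j}.
\end{equation}

We list $Z$ group by group. For the group of $u$, name its object among those of $u$, and then its other members. Keep a queue that receives the objects of each transaction as it is listed. If the front object is hot and has an unlisted user $v\in Z$, name $v$, the object to which $v$ is assigned, and the other members of that group. Otherwise drop the front object. Since $Z$ is connected, this lists all of $Z$.

There are at most $2^{(k+1)y}$ patterns of additions and drops, and at most $2^y$ sequences of group sizes. Fix both. Hot objects are shared, so the sum of $\prod_{v\ne u}q_v$ over all listings is at most
\[
\frac1{\varepsilon B}\prod_j\frac{k(\varepsilon B)^{a_j}}{(a_j-1)!}.
\]
Multiply by (\ref{eq:phi}) and use $\prod_j ka_j\le(2k)^y$. The clusters of size $y$ contribute at most $(2^{k+3}ke^k)^y\varepsilon^{y-1}$. For small $\varepsilon$ this is at most $e^{-2y}$, and the sum over $y\ge B$ is at most $e^{-B}$.
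\end{proof}

An \emph{event} of a class is an audit or an eviction in that class. An event divides the weight $\Omega$ by a factor that we call its \emph{drop}. The drop of an audit is the product of $\Phi(Z)$ over the suspended clusters $Z$. The drop of an eviction of a set $X$ is $\Lambda^{|X|}$.

\begin{lemma}\label{lem:volume}
Fix a class and a time $\tau$. Prescribe the integer times at which its transactions become slow and its threads are suspended. Let $\tau_i$ be the smaller of $\tau$ and the suspension time of thread $i$, and let $z_i$ be the position of the thread at time $\tau_i$. Then the map $r\mapsto z$ is injective and piecewise affine, and almost everywhere
\[
|\det(\partial r/\partial z)|\le \Omega(\tau)\cdot(\text{product of the drops up to time }\tau).
\]
\end{lemma}

\begin{proof}
Between integer times, the speeds are positive and are constant on each box of a finite grid. So the motion is piecewise linear and can be retraced from its endpoint. A suspended thread is put back at $z_i$ when the retracing reaches $\tau_i$. This gives injectivity.

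For almost every $r$, threads cross grid boundaries one at a time and at non-integer times. Inside a box the motion is a translation. Suppose thread $i$ crosses a boundary and the velocity vector changes from $a$ to $a'$. A small displacement $\xi$ then becomes $\xi+(a'-a)\xi_i/a_i$, and this linear map has determinant $a'_i/a_i$. The number $\Omega_{-i}$ does not depend on the position of thread $i$. Hence $a_i'/a_i$ is the old value of $\Omega$ divided by the new one.

So $\Omega\cdot|\det(\partial z/\partial r)|$ is constant during the motion. It is $1$ at time $0$. It does not decrease when transactions become slow, and it is divided by the drop at a suspension.
\end{proof}

For the next two lemmas, fix the state at the start of a round. Let $m_t$ be the number of threads in class $t$. Call a triple $(o,s,g)$ \emph{light} if $o$ has at most $R^{-g/4}W$ users among the transactions of class $s$, and \emph{heavy} otherwise. Let $d_t(v)$ be the number of transactions of class $t$ that conflict with $v$, so that $\sum_t d_t(v)\le C$. These quantities are used only in the analysis. Give each event a \emph{credit}:
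\[
\begin{array}{ll}
1&\text{for the audit of a light triple},\\[2pt]
-\ell^2&\text{for the audit of a heavy triple},\\[2pt]
|X_t|-e^2\Lambda d_t(v)/W-2\ell&\text{for the eviction of $X_t$ caused by $v$}.
\end{array}
\]
For class $t$ at time $\tau$, define:
\begin{itemize}
\item $U_t$, the sum of $1-\text{speed}$ over its live threads;
\item $D_t=\int_0^\tau U_t$, the total lag of its threads;
\item $K_t$, the number of its suspended threads;
\item $\Gamma_t$, the total credit of its events;
\item $Q_t$, the number of marked triples $(o,s,g)$ with $s+g=t$.
\end{itemize}

\begin{lemma}\label{lem:main}
For every non-empty class $t$ and every $\tau\in[0,4W]$,
\[
\E\big[U_t+K_t+\Gamma_t\big]\le \E\Big[\theta D_t+\Lambda B\,Q_t+2\ell\sum_{s<t}K_s\Big]+\frac{5m_t}{R}.
\]
\end{lemma}

\begin{proof}
Put $Y=U_t+K_t+\Gamma_t-\theta D_t-\Lambda BQ_t-2\ell\sum_{s<t}K_s$. By Jensen's inequality it suffices to show $\E e^Y\le e^{5m_t/R}$. Condition on the delays of all classes $s<t$.

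\emph{Records.} Let $\sigma$ list the threads of classes $s<t$ that are suspended up to time $\tau$. Each is listed with the time of its suspension and, for an audit, the triple being examined. By induction on $s$, the list $\sigma$ determines the motion and the marks of all classes $s<t$. It therefore determines $Q_t$ and the times at which transactions of class $t$ become slow.

Let $\rho$ be the sequence of events of class $t$ up to time $\tau$. An audit is recorded by its \emph{header} (time and triple), the set $X$, and the clusters that meet $X$. An eviction is recorded by its header (time and $v$) and the evicted set. There are at most $e^\ell$ possible headers, and at most $e^\ell$ possible entries of $\sigma$.

The motion of class $t$ and the value of $Y$ are determined by $\sigma$, $\rho$ and the delay vector $r$ of the class. All other randomness only influences which pair $(\sigma,\rho)$ occurs. Hence
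\[
\E e^Y\le\sum_{\sigma,\rho}\int_{A(\sigma,\rho)}e^Y\prod_i f(r_i)\,dr,
\]
where $A(\sigma,\rho)$ is the set of $r$ for which the pair can occur.

\emph{Change of variables.} Fix $\sigma$ and $\rho$, and apply Lemma \ref{lem:volume}. If thread $i$ has lag $D_{t,i}$, then $r_i+D_{t,i}=\tau_i-z_i$. So (\ref{eq:f}) gives
\[
e^{-\theta D_t}\prod_i f(r_i)\le\prod_i f(\tau_i-z_i).
\]
For a suspended thread, $z_i$ lies in a head or a tail that is named in $\rho$. Integrating over it gives at most $4/W$ for an audit and $1/W$ for an eviction. Define the \emph{value} of an event as the product of its drop, of $e^{\text{credit}}$, and of one factor for each thread it suspends. This factor is $4e/W$ for an audit and $e/W$ for an eviction. The term of $(\sigma,\rho)$ is then at most
\begin{equation}\label{eq:term}
e^{-2\ell|\sigma|}\cdot\prod_{\text{events in }\rho}\text{value}\cdot e^{-\Lambda BQ_t}\int\Omega\, e^{U_t}\prod_{i\text{ live}}f(\tau-z_i)\,dz_{\rm live}.
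\end{equation}

\emph{Live threads.} Only threads in clusters or in slow tails contribute to $U_t$. So $\Omega e^{U_t}$ is at most $(e\Lambda)^p\prod_Z\Phi(Z)e^{|Z|}$, where $Z$ ranges over the clusters present. Sum over the possible families of clusters. A thread in a specified head integrates to at most $4/W$. Any other thread integrates to at most $1+e\Lambda j/W$, where $j$ is its number of slow transactions. There are at most $2CQ_t$ slow transactions in the class. The integral in (\ref{eq:term}) is therefore at most
\[
\exp\Big(\frac{2e\Lambda C}{W}Q_t+\sum_Z\Phi(Z)\Big(\frac{4e}W\Big)^{|Z|}\Big)
\le\exp\Big(\Lambda BQ_t+\frac{m_t}R\Big).
\]
Here we applied Lemma \ref{lem:cluster} with $q_v=4e/W$ to each of the at most $bm_t$ transactions of the class. We used $8eC/W\le\varepsilon B/2$ and $4eb\le W$.

\emph{Events.} We claim that the values of all possible events with a given header sum to at most $e^{-2\ell}$.

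For an eviction, summing over the subsets of the $d_t(v)$ candidates gives at most
\[
(1+e^2\Lambda/W)^{d_t(v)}\,e^{-e^2\Lambda d_t(v)/W-2\ell}\le e^{-2\ell}.
\]

For an audit, first fix $X$, and write $x=x_g=|X|$. Put $q_v=1$ on $X$ and $q_v=4e/W$ elsewhere. By (\ref{eq:x}), Lemma \ref{lem:cluster} applies. Associate each cluster with its first member in $X$. Summing over the families of clusters that meet $X$ then contributes a factor of at most $(1+1/R)^x\le2^x$. So each $X$ contributes at most $(8e/W)^xe^{\text{credit}}$. For a light triple there are at most $(R^{-g/4}W)^x$ sets $X$, and the total is at most
\[
e\,(8eR^{-g/4})^x\le e\,R^{-gx/8}\le e^{1-3\ell}\le e^{-2\ell}.
\]
For a heavy triple the total is at most $(8eMN)^xe^{-\ell^2}\le e^{\ell x-\ell^2}\le e^{-2\ell}$, because $x\le\ell/2$. This proves the claim.

Consequently the sum over $\rho$ of the product of the values is at most $\sum_{j\ge0}e^{-\ell j}\le\exp(2e^{-\ell})$. The same bound holds for $\sum_\sigma e^{-2\ell|\sigma|}$. Altogether $\E e^Y\le\exp(m_t/R+4e^{-\ell})$. This is at most $e^{5m_t/R}$, since $R\le e^\ell$ and $m_t\ge1$.
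\end{proof}

Give a thread of class $t$ the \emph{potential} $w_t=R^{H-t}$, and a finished thread the potential $0$. Let $\Psi=\sum_t w_tm_t$.

\begin{lemma}\label{lem:round}
The expected total potential after the round is at most $R^{-1/50}\Psi$.
\end{lemma}

\begin{proof}
Multiply the inequality of Lemma \ref{lem:main} by $w_t$ and sum over the non-empty classes. We first bound $\E\sum_t w_t(\Gamma_t-\Lambda BQ_t)$ from below, one decision of the algorithm at a time.

An eviction picks class $t$ with probability proportional to $1/w_t$. Its expected contribution is therefore a positive multiple of
\[
\sum_{t:X_t\ne\emptyset}\Big(|X_t|-\frac{e^2\Lambda d_t(v)}W-2\ell\Big)\ge\Delta-\frac{e^2\Lambda C}{W}-2H\ell\ge0.
\]
A mark on a light triple $(o,s,g)$, together with its possible audit, contributes in expectation at least
\[
w_s\big(R^{-g/2}-\Lambda BR^{-g}\big)\ge0.
\]
A mark on a heavy triple contributes in expectation at least $-w_s(\ell^2R^{-g/2}+\Lambda BR^{-g})\ge-2\ell^2R^{-g/2}w_s$. Class $s$ has at most $bm_s\le Wm_s$ transactions. So for given $s$ and $g$ there are at most $km_sR^{g/4}$ heavy triples, and each is marked at most once. Summing over $s$ and $g$,
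\[
\E\sum_t w_t(\Gamma_t-\Lambda BQ_t)\ge-4k\ell^2R^{-1/4}\Psi.
\]
Also, $2\ell\sum_t w_t\sum_{s<t}K_s\le\frac{2\ell}{R-1}\sum_s w_sK_s\le\frac12\sum_s w_sK_s$.

Let $u(\tau)$, $d(\tau)$ and $\kappa(\tau)$ be the expectations of $\sum_t w_tU_t$, $\sum_t w_tD_t$ and $\sum_t w_tK_t$. We have shown that for all $\tau$,
\[
u(\tau)+\kappa(\tau)/2\le\theta d(\tau)+R^{-1/5}\Psi.
\]
Since $d(\tau)=\int_0^\tau u$, Gronwall's inequality bounds the right side by $e^{\theta\tau}R^{-1/5}\Psi$. For $\tau\le4W$ this is at most $R^{-1/10}\Psi$.

Hence the suspended threads have expected potential at most $2R^{-1/10}\Psi$. The threads with lag more than $W$ have expected potential at most $d(4W)/W\le R^{-1/10}\Psi$, because $\theta W\ge1$. By (\ref{eq:f}), the threads with delay more than $2W$ have expected potential at most $R^{-1/40}\Psi$.

Every other thread reaches position $W\ge5b$. By Lemma \ref{lem:commit} it finishes its block, so its potential falls by a factor of at least $R$. The expected total after the round is thus at most $5R^{-1/40}\Psi\le R^{-1/50}\Psi$.
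\end{proof}

\begin{theorem}[makespan of {\sf Audited-Flow}]\label{thm:upper}
Suppose every transaction uses at most $k$ objects, where $k$ is fixed. Run the trivial manager if $CN<\ell$, and {\sf Audited-Flow} otherwise. This needs no look-ahead, and with probability at least $1-1/(MN)$ the makespan is
\[
O\big(C+\sqrt{CNL}+N\sqrt{L\log L}\big).
\]
\end{theorem}

\begin{proof}
If $CN<\ell$, the trivial manager needs at most $2CN\le2\sqrt{CN\ell}$ steps.

Otherwise, the initial potential is at most $MR^H$, and the potential is at least $1$ while any thread is unfinished. By Lemma \ref{lem:round}, some thread is unfinished after $100H$ rounds with probability at most $MR^{-H}\le Me^{-\ell}\le1/(MN)$. These rounds take $O(HBW)=O(NB+CH+HB)$ steps. Here $NB=O(\sqrt{CN\ell}+N\sqrt{\ell\ln\ell})$ and $CH=O(C+\sqrt{CN\ell})$. Finally, $HB\le2\ell\le2\sqrt{CN\ell}$.
\end{proof}

Taking $C$ to be the true maximum degree, we have $\mbox{\sc OPT}=\Omega(C+N)$. This gives:

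\begin{corollary}[competitive ratio of {\sf Audited-Flow}]
For fixed $k$, the manager of Theorem \ref{thm:upper} has competitive ratio $O(\sqrt{L\log L})$ on every window, with high probability.
\end{corollary}

\begin{corollary}[average completion time]
For fixed $k$, there is a manager without look-ahead under which the expected average completion time of the $M$ threads is $O(C+N)$.
\end{corollary}

\begin{proof}
Run the algorithm with $H=1$, $b=N$, and $B$ a large constant. A round takes $O(C+N)$ steps. There are no marks, slow transactions or events, so $\ell$ plays no role. With $m$ unfinished threads, the proof of Lemma \ref{lem:main} gives $\E U_1\le\theta\,\E D_1+m/R$. As in Lemma \ref{lem:round}, at most $m/2$ threads are unfinished after the round in expectation. Now sum over the rounds.
\end{proof}

\section{Adaptive Algorithm}\label{sec:adaptive}

Lemma \ref{lem:commit} does not require the parameter $C$ to be a correct bound on the number of conflicts. So the algorithm can be run safely with any guess. The proof of Theorem \ref{thm:upper} also applies when some transactions have already committed. This allows the doubling strategy of \cite{SEB}.

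\begin{theorem}[unknown contention]
The bound of Theorem \ref{thm:upper} can be attained without knowing $C$.
\end{theorem}

\begin{proof}
Use the guesses $C_j=\min\{MN,\,2^j\lceil N\ln\ell\rceil\}$ for $j=0,1,\ldots$. Run guess $C_j$ for the number of steps given by Theorem \ref{thm:upper}, except that the guess $MN$ runs to completion. For a guess below $MN$ this budget is $\Theta(C_j+\sqrt{C_jN\ell})$, which grows geometrically in $j$. The first guess that is at least $C$ succeeds with high probability. It is at most $\max\{2C,\lceil N\ln\ell\rceil\}$, and its budget dominates the total time.
\end{proof}

\section{Lower Bound}\label{sec:lower}

An adversary who watches the execution can keep a small group of threads on a common object. A window fixed in advance cannot watch, but it can guess what that adversary would have done. If objects change only at the ends of long segments, few guesses are needed.

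\begin{theorem}[lower bound]\label{thm:lower}
Let $0<\delta\le1/2$. For every randomized manager without look-ahead there is an $M\times N$ window, with one object per transaction and at most $C$ conflicts per transaction, on which with probability more than $\delta$ the makespan is
\[
\Omega\Big(\min\Big\{MN,\ CN,\ C+N+\sqrt{CN\log(M/\delta)}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
Put $\lambda=\log_{16}(M/\delta)$ and $n=\lfloor\min\{M,\,C/2,\,\frac12\sqrt{C\lambda/N}\}\rfloor$. A window in which $C$ transactions use the same object needs $\max\{C,N\}$ steps. This proves the theorem if $N=1$, if $C\ge N\lambda$, or if $n=0$. In the remaining case it suffices to prove a bound of $nN/4$.

Let $a=\min\{\lfloor C/(2n)\rfloor,\lfloor N/2\rfloor\}$ and $h=2\lfloor N/(2a)\rfloor$. Then $N/2\le ha\le N$. We also have $nh\le\lambda$. Indeed, if $a=\lfloor N/2\rfloor$, then $h=2$ and $2n\le\sqrt{C\lambda/N}\le\lambda$. Otherwise $a\ge C/(4n)$, and $nh\le4n^2N/C\le\lambda$.

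\emph{The random window.} Form $G=\lfloor M/n\rfloor$ groups of $n$ threads. Each group has its own objects, labeled $1,\ldots,h$. Every thread in a group begins with $h$ \emph{segments} of $a$ transactions. All transactions of a segment use the object given by the label of that segment. All other transactions use private objects.

Let $\mathcal F$ be the set of labelings of a group that are nondecreasing along each thread and use each label at most $2n$ times. Then $|\mathcal F|\le4^{nh}$. Each group draws its labeling uniformly and independently from $\mathcal F$. Every object has at most $2na\le C$ users.

Fix the random choices of the manager. A label is revealed when its segment becomes current. We order simultaneous revelations by thread. Call a group \emph{hard so far} if, for every $j$ so far, its $j$-th revealed label is $\lceil j/(2n)\rceil$.

\emph{A group that stays hard is slow.} Let $s_j$ be the time at which label $j$ is first revealed, for $j\le h/2$. Let $s_{h/2+1}$ be the time at which the group finishes its segments. By time $s_{j+1}$, all $2n$ segments with label $j$ have been revealed. Each thread has at most one unfinished revealed segment, so at least $n$ of them are complete. Their $na$ transactions commit in distinct steps after $s_j$. The group therefore needs at least $nah/2\ge nN/4$ steps.

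\emph{Some group stays hard.} If group $i$ is hard so far, let $V_i$ be the reciprocal of the fraction of $\mathcal F$ that agrees with its revealed labels. Otherwise let $V_i=0$. Thus $0\le V_i\le|\mathcal F|$.

For a group that is hard so far, the next required label has positive conditional probability. This is because continuing the rule $\lceil j/(2n)\rceil$, in any order consistent with the threads, gives a member of $\mathcal F$. Each revelation therefore changes only one $V_i$ and preserves its conditional expectation. So $\prod_i(1-V_i/|\mathcal F|)$ is a nonnegative martingale. It starts at $(1-1/|\mathcal F|)^G$, and it equals $1$ once no group is hard. Hence
\[
{\bf Pr}(\text{makespan}<nN/4)\le e^{-G/|\mathcal F|}.
\]
Since $4n\cdot4^{nh}\le16^{nh}\le M/\delta$ and $G\ge M/(2n)$, we have $G/|\mathcal F|\ge2\delta$. The probability is thus at most $e^{-2\delta}<1-\delta$. Averaging over the random choices of the manager gives a single window with the stated property.
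\end{proof}

We now take $\delta=1/(MN)$, and compare with Theorem \ref{thm:upper} and the trivial manager.

\begin{corollary}[optimal makespan]
Let $k$ be fixed and $C\ge N\log L$. The smallest makespan that a manager without look-ahead can guarantee with high probability on all windows is
\[
\Theta\big(\min\{MN,\ CN,\ C+\sqrt{CNL}\}\big).
\]
\end{corollary}

\begin{corollary}[lower bound on the competitive ratio]
Let $M,N\ge L$. Every competitive ratio that a manager without look-ahead guarantees with high probability is $\Omega(\sqrt{L/\log L})$, even for $k=1$.
\end{corollary}

\begin{proof}
We may assume that $L$ is large. Use the random window above with $C=\lceil N\log L\rceil$. Then $n=\Theta(\sqrt{L\log L})$.

Regard each group as an $n\times h$ window whose transactions are its segments. Each segment has at most $2n$ conflicts. By Theorem \ref{thm:upper} this smaller window has a schedule of length $O(n+h\log(nh))$. Replace each of its steps by $a$ steps, and run all groups in parallel. This gives $\mbox{\sc OPT}=O(C+N\log\lambda)=O(N\log L)$. The manager needs $nN/4$ steps with probability more than $1/(MN)$, and the ratio follows.
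\end{proof}

\section{Conclusions}\label{sec:conclusion}

For unit-time transactions with exclusive access to a bounded number of objects, the price of not seeing future transactions is essentially the square root of $\log(MN)$. When $C\ge N\log\log(MN)$, the optimal worst-case makespan is now known up to a constant factor.

Three questions remain open. First, our bounds differ by a factor $\sqrt{\log\log(MN)}$ at $C=N$, and by more when $C$ is much smaller than $N$. We do not know whether the term $N\sqrt{L\log L}$ can be replaced by $N$. Second, our upper bound does not cover arbitrary conflict graphs or shared read access. The audits rely on a crowd being visible on one object before the transaction that it would obstruct has been revealed. Third, {\sf Audited-Flow} is centralized, and we do not know whether threads that observe only their own conflicts can attain the same bound.

\end{document}
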